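# THE BEST CONSTANT IN THE INVERSE CHERNOFF INEQUALITY FOR RANDOM VECTORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\phi$ be a convex Young function on $R^d$, even in each variable. We find, up to absolute dilations of the argument, the largest moment generating function of a centered random vector whose closed octant tails do not exceed $\exp(-\phi^*)$. The tail bounds may be imposed on any family of marginals covering all the coordinates. This gives the best constant in the passage from tails to the $B(\phi)$ norm within an absolute factor, and a criterion for its finiteness.

For $\phi(\lambda)=g(\|\lambda\|)$, where $g$ is superlinear at infinity and at least quadratic at zero, we also compute the exact asymptotics as $d\to\infty$ of the worst constant over all absolute norms. Here the tail bounds are imposed either on the vector alone or on all its marginals. In the subgaussian case the two answers are $2.3647\ldots\sqrt d$ and $2.2160\ldots\sqrt d$.

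*Key words and phrases:* random vector, moment generating function, octant, tail of distribution, Young–Fenchel transform, Chernoff's estimate, convex envelope, subgaussian vector, Grand Lebesgue norm, best constant.

*Mathematics Subject Classification (2020):* primary 60E15; secondary 46E30, 60F10.

## 1. Introduction. Previous results.

A centered random variable $\xi$ belongs to the space $B(\phi)$ if $\mathbf Ee^{\lambda\xi}\le e^{\phi(\tau\lambda)}$ for some $\tau$ and all $\lambda$. Its tails are then at most $\exp(-\phi^*(x/\tau))$, where $\phi^*$ is the Young–Fenchel transform. For Young functions which are quadratic near zero, this implication can be reversed at the price of a constant, see [8], [3].

Ostrovsky and Sirota [12] carried this theory over to random vectors, using the tail function
$$U(\xi,x)=\max_{\epsilon\in\{-1,1\}^d}\mathbf P(\epsilon_j\xi_j>x_j,\ j=1,\dots,d).$$
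Their central result [12, Theorem 6.1] is an inverse Chernoff inequality. It concerns a centered $\xi$ and a smooth Young function $\phi$ with non-degenerate Hessian at zero and a growth condition at infinity, and it states that
$$U(\xi,x)\le e^{-\phi^*(x)}\ \ \forall x>0\quad\Longrightarrow\quad \mathbf Ee^{(\lambda,\xi)}\le e^{\phi(C\lambda)}\ \ \forall\lambda\in R^d. \tag{1.1}$$
The conditions on $\phi$ were modified in [13, Theorem 2.1], and the subject was continued in [9]. These works leave the size of $C=C(\phi)$ and its dependence on $d$ undetermined. The recent sharp results on tail envelopes that we know start from one-dimensional tail bounds [5], [7] or from bounds on the separate coordinates [6], [10]. We know of no result that determines even the order of the constant in (1.1).

One correction to (1.1) is needed when $d\ge2$. The vector $\xi=(\eta,0,\dots,0)$ has $U\equiv0$, however heavy the tail of the centered variable $\eta$ may be. We therefore use *closed* octants and all $x\ge0$. This leaves the hypothesis unchanged if the coordinates of $\xi$ are a.s. non-zero (Remark 2.1).

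**Our aim is to find the best constant $C$ in (1.1), so corrected.**

We assume that $\phi$ is convex, lower semicontinuous, even in each variable, zero at the origin, finite near it, and tends to infinity. No smoothness is required. The results are as follows.

**1.** The supremum of $\mathbf Ee^{(\lambda,\xi)}$ over the admissible vectors lies between $\cosh\widehat\phi(\lambda/3)$ and $\cosh\widehat\phi(8\lambda)$, where $\widehat\phi$ is an explicit convex envelope (Theorem 3.1). This holds for tail bounds on any family of marginals covering the coordinates. When all the marginals are constrained, $\widehat\phi$ is the closed convex envelope of $\phi(\lambda)+\#\{j:\lambda_j\ne0\}$.

**2.** The best constant in (1.1) satisfies
$$\tfrac16K_0\le C\le16K_0,\qquad K_0=\sup_{\lambda\neq0,\ \phi(\lambda)\le1}\frac{\max\{(\lambda,x):\phi^*(x)\le d\}}{\sqrt{\phi(\lambda)}}, \tag{1.2}$$
and it is finite if and only if $\liminf_{\lambda\to0}\phi(\lambda)/\|\lambda\|_2^2>0$ (Theorem 4.1 and Corollary 4.1).

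**3.** Let $\phi(\lambda)=g(\|\lambda\|)$, where $g$ is fixed, superlinear at infinity and at least quadratic at zero. We find the largest value of $C$ over all absolute norms up to a factor $1+o(1)$ as $d\to\infty$ (Theorem 6.1). For $g(t)=t^2/2$ it is $(2.3647\ldots+o(1))\sqrt d$.

Functions which are even, but not even in each variable, reduce to our case with the loss of a factor 2 (Remark 2.2).

Section 2 collects the definitions. Section 3 treats the extremal moment generating function, and Section 4 the best constant. In Section 5 we pass from octants to half-spaces without any dilation, which leads to the exact asymptotics of Section 6. Section 7 deals with moments, and we close with some remarks.

## 2. Notations. Definitions and conventions.

Inequalities between vectors are coordinatewise, and $|x|=(|x_1|,\dots,|x_d|)$. We write $\epsilon\otimes x=(\epsilon_jx_j)_j$, $\vec1=(1,\dots,1)$ and $[d]=\{1,\dots,d\}$. For $I\subset[d]$, the vector $x_I$ agrees with $x$ on $I$ and is zero elsewhere.

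A function is *absolutely even* if $f(x)=f(|x|)$. A norm with this property is called *absolute*, and $\|\cdot\|_*$ denotes the dual norm. "Closed" means lower semicontinuous, and $f^*(x)=\sup_\lambda[(\lambda,x)-f(\lambda)]$.

**Definition 2.1.** The class $\mathcal Y_d$ consists of the closed convex absolutely even functions $\phi:R^d\to[0,\infty]$ which vanish at $0$, are finite near $0$, and tend to infinity at infinity.

If $\phi\in\mathcal Y_d$, then $\phi^*\in\mathcal Y_d$ and $\phi^{**}=\phi$. Such a function is non-decreasing in each $|\lambda_j|$, and $\phi(t\lambda)\le t\phi(\lambda)$ for $0<t\le1$. By monotonicity,
$$\phi^*(a_I)=\sup\{(\lambda,a)-\phi(\lambda):\ \lambda=\lambda_I\}. \tag{2.1}$$

**Definition 2.2** (cf. [12]). For a centered random vector $\xi$,
$$\|\xi\|_{B(\phi)}=\inf\{\tau>0:\ \max_\epsilon\mathbf Ee^{(\epsilon\otimes\lambda,\xi)}\le e^{\phi(\tau\lambda)}\ \ \forall\lambda\in R^d\}.$$
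This functional satisfies the triangle inequality, by Hölder's inequality [12, Theorem 3.1].

**Definition 2.3.** Throughout, $\mathcal I$ is a family of non-empty subsets of $[d]$ whose union is $[d]$. The class $T(\phi,\mathcal I)$ consists of the centered random vectors such that
$$U_I(\xi,x):=\max_\epsilon\mathbf P(\epsilon_j\xi_j\ge x_j,\ j\in I)\le e^{-\phi^*(x_I)}\qquad\forall I\in\mathcal I,\ x\ge0. \tag{2.2}$$
We put
$$M(\lambda)=\sup_{\xi\in T(\phi,\mathcal I)}\mathbf Ee^{(\lambda,\xi)},\qquad C(\phi,\mathcal I)=\sup_{\xi\in T(\phi,\mathcal I)}\|\xi\|_{B(\phi)}.$$

The family $\mathcal I_0=\{[d]\}$ corresponds to (1.1). The family $\mathcal I_1$ of all non-empty subsets gives the strongest hypothesis of this kind. By Chernoff's estimate, the unit ball of $B(\phi)$ lies in $T(\phi,\mathcal I)$ for every $\mathcal I$. The class $T(\phi,\mathcal I)$ is invariant under changes of signs, so that
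$$C(\phi,\mathcal I)=\inf\{\tau>0:\ M(\lambda)\le e^{\phi(\tau\lambda)}\ \ \forall\lambda\}. \tag{2.3}$$

**Definition 2.4.** For $\phi\in\mathcal Y_d$ put
$$J(a)=\max_{I\in\mathcal I}\big(\phi^*(a_I)-\#I\big)_+,\qquad\widehat\phi=J^*,\qquad h(\lambda)=\max\{(\lambda,a):J(a)=0\}.$$
The set $\{J=0\}$ is a compact convex symmetric neighborhood of the origin, so $h$ is a norm.

**Lemma 2.1.** *(a) $\widehat\phi$ is the largest non-negative closed convex function $L$ such that $L(0)=0$ and*
$$L(\lambda)\le\phi(\lambda)+\#I\quad\text{whenever } I\in\mathcal I,\ \lambda=\lambda_I. \tag{2.4}$$
*(b) $\widehat\phi\ge\max(\phi,h)$, and $\widehat\phi(\lambda)=h(\lambda)$ if $h(\lambda)\le1$.*

**Proof.** (a) For $\lambda=\lambda_I$ we have
$$(\lambda,a)-J(a)\le(\lambda,a_I)-\phi^*(a_I)+\#I\le\phi(\lambda)+\#I,$$
so $\widehat\phi$ satisfies (2.4). Any such $L$ has $L^*\ge J$ by (2.1), and hence $L=L^{**}\le\widehat\phi$.

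(b) The first claim holds because $J\le\phi^*$ and by the definition of $h$. If $J(a)=p<\infty$, then
$$\phi^*\Big(\frac{a_I}{1+p}\Big)\le\frac{p+\#I}{1+p}\le\#I,\qquad I\in\mathcal I.$$
Hence $(\lambda,a)-p\le(1+p)h(\lambda)-p$, which is at most $h(\lambda)$ when $h(\lambda)\le1$. ∎

The next lemma is the standard property of the upper orthant order, cf. [14, Section 6.G].

**Lemma 2.2.** *Let $\eta,\zeta$ be random vectors in $R^k_+$ with $\mathbf P(\eta\ge x)\le c\,\mathbf P(\zeta\ge x)$ for all $x\ge0$. If the functions $f_j\ge0$ are continuous and non-decreasing, then $\mathbf E\prod f_j(\eta_j)\le c\,\mathbf E\prod f_j(\zeta_j)$.*

**Proof.** Write $f_j(y)=\nu_j([0,y])$ for a measure $\nu_j$, and integrate the hypothesis against $\nu_1\times\dots\times\nu_k$. ∎

**Remark 2.1.** Suppose that all $\xi_j\neq0$ a.s. and that the hypothesis of (1.1) holds. Given $x\ge0$, take positive vectors $x^{(n)}\to x$ with $x^{(n)}_j<x_j$ whenever $x_j>0$. The indicators of $\{\epsilon\otimes\xi>x^{(n)}\}$ converge a.s. to that of $\{\epsilon\otimes\xi\ge x\}$. Since $\phi^*$ is closed, we get (2.2) for $\mathcal I_0$.

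**Remark 2.2.** Let $\phi$ be as in Definition 2.1, but only even. Put $\psi(x)=\max_\epsilon\phi^*(\epsilon\otimes x)$ and $\phi^\circ=\psi^*\in\mathcal Y_d$. Then
$$C(\phi^\circ,\mathcal I)\le C(\phi,\mathcal I)\le2C(\phi^\circ,\mathcal I).$$
Indeed, $\phi^\circ$ is the largest closed convex absolutely even minorant of $\phi$, so the two functions define the same norm. Clearly $T(\phi^\circ,\mathcal I)\subset T(\phi,\mathcal I)$. Conversely, $\epsilon\otimes x_I=x_A-x_{I\setminus A}$ for some $A\subset I$, whence $\psi(x_I/2)\le\max_{A\subset I}\phi^*(x_A)$. Since $U_I(\xi,x)\le U_I(\xi,x_A)$, it follows that $\xi\in T(\phi,\mathcal I)$ implies $\xi/2\in T(\phi^\circ,\mathcal I)$.

## 3. The extremal moment generating function.

Statement of problem: we look for a bilateral estimate of $M(\lambda)$ whose constants depend on none of $\phi$, $\mathcal I$, $d$.

**Theorem 3.1.** *For every $\phi\in\mathcal Y_d$, every family $\mathcal I$ and every $\lambda\in R^d$,*
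$$\cosh\widehat\phi(\lambda/3)\ \le\ M(\lambda)\ \le\ \cosh\widehat\phi(8\lambda). \tag{3.1}$$
*Consequently $\frac13K\le C(\phi,\mathcal I)\le8K$, where*
$$K=K(\phi,\mathcal I)=\inf\{\tau>0:\ \ln\cosh\widehat\phi(\lambda)\le\phi(\tau\lambda)\ \ \forall\lambda\}. \tag{3.2}$$

**Proof.** The last assertion follows from (3.1) and (2.3).

**A. Upper estimate.** Let $\xi\in T(\phi,\mathcal I)$ and put
$$L(\mu)=\ln\mathbf E\exp\big(\tfrac14(|\mu|,|\xi|)\big).$$
This function is non-negative and vanishes at $0$. It is convex by Hölder's inequality and closed by Fatou's lemma.

Fix $I\in\mathcal I$ with $\#I=k$, and $\mu=\mu_I\ge0$ with $\phi(\mu)<\infty$. Summing (2.2) over the signs and using Young's inequality, we get for $x=x_I\ge0$
$$\mathbf P(|\xi|\ge x)\le2^ke^{\phi(\mu)}e^{-(\mu,x)}. \tag{3.3}$$
Apply Lemma 2.2 on the coordinates where $\mu_j>0$, taking for $\zeta_j$ independent exponential variables of rates $\mu_j$. We obtain
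$$e^{L(\mu)}\le2^k(4/3)^ke^{\phi(\mu)}\le e^{k+\phi(\mu)}.$$
Thus $L$ satisfies (2.4), and $L\le\widehat\phi$ on all of $R^d$ by Lemma 2.1(a).

Now let $\lambda\ne0$, $Z=(\lambda,\xi)$ and $t=\widehat\phi(4\lambda)>0$. If $t\ge1$, then $\mathbf Ee^Z\le e^t\le\cosh2t$. If $t<1$, then Lemma 2.1(b) gives $h(4\lambda)=t$ and $\widehat\phi(4\lambda/t)=1$. Hence $\mathbf Ee^{|Z|/t}\le e$, and since $\mathbf EZ=0$,
$$\mathbf Ee^Z\le1+\sum_{n\ge2}\frac{\mathbf E|Z|^n}{n!}\le1+(e-1)t^2\le\cosh2t.$$
It remains to note that $2t\le\widehat\phi(8\lambda)$ by convexity.

**B. Lower estimate.** We may assume $\lambda\ge0$. Take a vector $a$ with positive coordinates and $p=J(a)<\infty$. Define $\delta\in(0,1)$ by $(1-\delta)\ln2=2/3$. Let $\sigma,\eta_1,\dots,\eta_d$ be independent, with
$$\mathbf P(\sigma=1)=\mathbf P(\sigma=-1)=2^{-p-1},\quad\mathbf P(\sigma=0)=1-2^{-p},\quad\mathbf P(\eta_j=1)=\mathbf P(\eta_j=-\delta)=\tfrac12.$$
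The vector with coordinates $\xi_j=\sigma\eta_ja_j\ln2$ is bounded and symmetric.

Let us check (2.2). The case $x_I=0$ is trivial. If $x_I\neq0$, the event in (2.2) forces $\sigma\ne0$. Given $\sigma$, it also prescribes the sign of every $\eta_j$, $j\in I$. Its probability is therefore at most $2^{-p-\#I}$. The event is empty unless $x_I\le a_I\ln2$, and in that case
$$\phi^*(x_I)\le\phi^*(a_I)\ln2\le(p+\#I)\ln2.$$
So $\xi\in T(\phi,\mathcal I)$.

Put $s=(\lambda,a)/3$. Jensen's inequality gives
$$\mathbf Ee^{(\lambda,\xi)}=1-2^{-p}+2^{-p}\,\mathbf E\cosh\Big(\ln2\sum_j\lambda_ja_j\eta_j\Big)\ge1+e^{-p}(\cosh s-1).$$
For $s\ge p$ we have
$$e^{-p}(\cosh s-1)=\tfrac12e^{s-p}(1-e^{-s})^2\ge\tfrac12e^{s-p}(1-e^{p-s})^2=\cosh(s-p)-1.$$
Hence $M(\lambda)\ge\cosh\big[((\lambda/3,a)-J(a))_+\big]$.

This extends to all $a\ge0$: replace $a$ by $(1-\varepsilon)a+\varepsilon b$, where $b>0$ and $J(b)=0$, and let $\varepsilon\to0$. The supremum over $a$ gives the left side of (3.1). ∎

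## 4. The best constant.

**A. Tails of the whole vector.**

For $\mathcal I=\mathcal I_0$ the numerator in (1.2) is $h(\lambda)$. We agree that $K_0=\infty$ if $\phi$ vanishes at a non-zero point.

**Theorem 4.1.** *For every $\phi\in\mathcal Y_d$ we have $\frac12K_0\le K(\phi,\mathcal I_0)\le2K_0$, and hence*
$$\tfrac16K_0\le C(\phi,\mathcal I_0)\le16K_0.$$

**Proof.** Let $\tau$ be admissible in (3.2) and let $\phi(\lambda)\le1$. Then
$$1+\frac{h(\lambda)^2}{2\tau^2}\le\cosh\widehat\phi(\lambda/\tau)\le e^{\phi(\lambda)}\le1+2\phi(\lambda).$$
Thus $K_0\le2\tau$.

For the converse we need two facts. First, $K_0\ge1$, because $h(\lambda)=1$ implies $\phi(\lambda)\le\widehat\phi(\lambda)=1$. Second, $\widehat\phi\le h+\phi$. Indeed, if $\phi^*(a)\le d$, then $(\lambda,a)\le h(\lambda)$. If $d<\phi^*(a)<\infty$ and $\theta=d/\phi^*(a)$, then
$$(\lambda,a)-J(a)=(\lambda,\theta a)+(1-\theta)\big[(\lambda,a)-\phi^*(a)\big]\le h(\lambda)+\phi(\lambda).$$

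Let $K_0<\infty$ and $\mu=2K_0\lambda$. If $\phi(\mu)\le1$, then $h(\lambda)\le\frac12\sqrt{\phi(\mu)}$, and Lemma 2.1(b) gives
$$\ln\cosh\widehat\phi(\lambda)\le h(\lambda)^2/2\le\phi(\mu).$$
If $1<\phi(\mu)<\infty$, then $\phi(\mu/\phi(\mu))\le1$, so $h(\mu)\le K_0\phi(\mu)$. Therefore
$$\ln\cosh\widehat\phi(\lambda)\le h(\lambda)+\phi(\lambda)\le\tfrac12\phi(\mu)+\tfrac12\phi(\mu).$$
So $2K_0$ is admissible in (3.2). ∎

**Corollary 4.1.** *For $\phi\in\mathcal Y_d$ and any family $\mathcal I$, the constant $C(\phi,\mathcal I)$ is finite if and only if*
$$\liminf_{\lambda\to0}\phi(\lambda)/\|\lambda\|_2^2>0. \tag{4.1}$$

**Proof.** Necessity follows from Theorem 3.1 and $\widehat\phi\ge h$. Under (4.1) we have $K_0<\infty$, since $\phi$ is convex and $\{\phi\le1\}$ is bounded. For any $\mathcal I$,
$$\phi^*(a/d)\le\max_j\phi^*(a_{\{j\}})\le J(a)+d.$$
Passing to conjugates, we get $K(\phi,\mathcal I)\le d\,K(\phi,\mathcal I_0)<\infty$. ∎

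For $d=1$, (4.1) is the usual "condition Q" from the theory of $\phi$-subgaussian variables.

**Example 4.1.** Let $\phi(\lambda)=g(\|\lambda\|)$, where $g\in\mathcal Y_1$ and the norm is absolute. Then $\phi^*(x)=g^*(\|x\|_*)$. Put
$$\rho(v)=\max\{x\ge0:\ g^*(x)\le v\}. \tag{4.2}$$
Whatever the norm, $K_0=\rho(d)\sup\{t/\sqrt{g(t)}:\ t>0,\ g(t)\le1\}$. So $C(\phi,\mathcal I_0)$ has the exact order $d^{1-1/p}$ for $g(t)=(1+t^2)^{p/2}-1$ with fixed $p>1$. It has the exact order $d$ for $g(t)=-\ln(1-t^2)$, $|t|<1$.

Together with Remark 2.2, this covers $\phi(\lambda)=\frac12(B\lambda,\lambda)$, the case of [12, Example 6.1]. There the constant has order $\sqrt d$, uniformly over all positive definite matrices $B$.

**B. Tails of the marginals.**

For other families the shape of the norm matters.

**Theorem 4.2.** *Let $\phi(\lambda)=\frac12\|\lambda\|^2$ for an absolute norm, and put*
$$\varkappa=\max\{\|a\|_*:\ \|a_I\|_*\le\sqrt{\#I}\ \ \forall I\in\mathcal I\}.$$
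*Then $K(\phi,\mathcal I)=\sqrt2\,\varkappa$, so that $\frac{\sqrt2}3\varkappa\le C(\phi,\mathcal I)\le8\sqrt2\,\varkappa$.*

**Proof.** We have $\max_{\lambda\neq0}h(\lambda)/\|\lambda\|=\sqrt2\varkappa$. If $J(a)=p$, then $J(a/\sqrt{1+p})=0$. Hence $\widehat\phi\le\sup_{p\ge0}(h\sqrt{1+p}-p)$. This supremum equals $h$ for $h\le2$, and equals $1+h^2/4\le h^2/2$ for $h>2$.

In both cases $\ln\cosh\widehat\phi\le h^2/2$. By Lemma 2.1(b), the ratio of the two sides tends to 1 as $\lambda\to0$. ∎

**Example 4.2.** Take the $\ell_p$ norm, let $1/p+1/q=1$, and let $\mathcal I$ consist of all non-empty sets of at most $k\le d$ elements. Then
$$\varkappa=d^{1/q}\,k^{-(1/q-1/2)_+}.$$
For the upper bound use the singletons if $q\ge2$, and average $\|a_I\|_q^q$ over the $k$-element sets if $q<2$. A multiple of $\vec1$ gives equality. In particular $C(\phi,\mathcal I_1)\asymp d^{\min(1/2,\,1/q)}$.

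**Corollary 4.2.** *In Theorem 4.2 let $\mathcal I=\mathcal I_1$. Let $N$ be the least constant such that $\sum_j|\lambda_j|\,\|e_j\|\le N\|\lambda\|$ for all $\lambda$, where $e_j$ are the coordinate vectors. Then $\sqrt N\le\varkappa\le N$. Thus along a sequence of absolute norms the constants $C(\phi,\mathcal I_1)$ stay bounded if and only if the norms are uniformly equivalent to weighted $\ell_1$ norms.*

**Proof.** Put $b_j=\|e_j\|=1/\|e_j\|_*$, so that $N=\|b\|_*$. The singleton constraints force $|a|\le b$, which gives $\varkappa\le N$. Also $\|b_I\|_*\le\min(\#I,N)\le\sqrt{N\,\#I}$, so the vector $b/\sqrt N$ is admissible. ∎

## 5. Tails of linear forms.

Statement of problem: estimate $\mathbf P((\lambda,\xi)\ge R)$ under (2.2) without dilating $R$.

We use an auxiliary lemma which amounts to a weighted covering, in the sense of [1], of a simplex by smaller homothetic copies. Coverings of a simplex by such copies are studied in [16], [4]. The exponential perturbation in the proof is suggested by one-sided rate–distortion theory, cf. [15].

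**Lemma 5.1.** *For a finite measure $\omega$ on $R^m_+$, $R>0$ and $0<u<1$,*
$$\omega\{y:\|y\|_1\ge R\}\le\sum_{i=0}^{m-1}(1-u)^{-i}\cdot\sup_{x\ge0,\ \|x\|_1=uR}\omega\{y:y\ge x\}.$$

**Proof.** Put $s=uR$ and $w=R-s$. For non-empty $I\subset[m]$ let $D^I$ be uniformly distributed on the simplex $\{x=x_I\ge0,\ \|x\|_1=1\}$. We claim that
$$\sum_{I\ne\emptyset}(s/w)^{\#I-1}\,\mathbf P(sD^I\le y)\ge1\qquad\text{if }y\ge0,\ \|y\|_1\ge R. \tag{5.1}$$
The lemma follows by integrating (5.1) against $\omega$, because
$$\sum_{k=1}^m\binom mk(s/w)^{k-1}=\frac{(1+s/w)^m-1}{s/w}=\sum_{i=0}^{m-1}(1-u)^{-i}.$$

By monotonicity it suffices to prove (5.1) for $\|y\|_1=R$. Let $\zeta_1,\dots,\zeta_m$ be independent standard exponential variables. There is a unique random $\tau>0$ with $\sum_j(y_j-\tau\zeta_j)_+=s$. The random set $G=\{j:y_j>\tau\zeta_j\}$ is non-empty.

Fix $I$ with $\#I=k$ and $\mathbf P(G=I)>0$. Put $v=\|y_I\|_1-s\in(0,w]$. We may write $\zeta_I=SD^I$, where $S$ has the Gamma law with shape $k$ and is independent of $D^I$. On the event $\{G=I\}$ we have $\tau=v/S$. On that event, therefore,
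$$vD^I\le y,\qquad\zeta_j\ge Sy_j/v\quad(j\notin I).$$
Since $\sum_{j\notin I}y_j=w-v$, independence gives
$$\mathbf P(G=I)\le\mathbf P(vD^I\le y)\ \mathbf Ee^{-S(w-v)/v}=(v/w)^k\,\mathbf P(vD^I\le y).$$

The reflection $z\mapsto y_I-z$ maps $\{0\le z\le y_I,\ \|z\|_1=v\}$ isometrically onto $\{0\le z\le y_I,\ \|z\|_1=s\}$. Comparing $(k-1)$-dimensional volumes, we get
$$v^{k-1}\mathbf P(vD^I\le y)=s^{k-1}\mathbf P(sD^I\le y).$$
For $k=1$ both sides equal 1. As $v\le w$, we conclude that $\mathbf P(G=I)\le(s/w)^{k-1}\mathbf P(sD^I\le y)$. Summing over $I$ proves (5.1). ∎

For $g\in\mathcal Y_1$, $1\le m\le d$ and $0<u<1$ put
$$\ell(u)=\ln\frac1{1-u},\qquad H_m(u)=\ln\binom dm+(m-1)\ell(u),\qquad\Pi_m(R)=\inf_{0<u<1}e^{H_m(u)-g^*(uR)}.$$

**A. Upper estimate.**

**Theorem 5.1.** *Let $\phi\in\mathcal Y_d$, $\lambda\ne0$, $g(t)=\phi(t\lambda)$ and $R>0$. Then*
$$\mathbf P((\lambda,\xi)\ge R)\le\begin{cases}d\sum_{m=1}^d\Pi_m(R)&\text{if }\xi\in T(\phi,\mathcal I_0),\\ d\,\Pi_d(R)&\text{if }\xi\in T(\phi,\mathcal I_1).\end{cases}$$

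**Proof.** We may assume $\lambda\ge0$. Let $\eta_j=\lambda_j(\xi_j)_+$, so that $(\lambda,\xi)\le\|\eta\|_1$. Take $x\ge0$ with $\|x\|_1=uR$, and let $I=\{j:x_j>0\}$.

If $\lambda_j=0$ for some $j\in I$, the event $\{\eta\ge x\}$ is empty. Otherwise it equals $\{\xi_j\ge z_j,\ j\in I\}$, where $z_j=x_j/\lambda_j$ on $I$ and $z_j=0$ elsewhere. Moreover,
$$\phi^*(z)\ge\sup_t\,[t(\lambda,z)-g(t)]=g^*(uR).$$

For $\mathcal I_1$ this gives $\mathbf P(\eta\ge x)\le e^{-g^*(uR)}$, and we apply Lemma 5.1 to the law of $\eta$.

For $\mathcal I_0$ let $\Omega_A$ be the event $\{j:\xi_j>0\}=A$, where $\#A=m\ge1$. If $x=x_A$, then
$$\Omega_A\cap\{\eta\ge x\}\subset\{\xi_j\ge z_j,\ j\in A;\ \ -\xi_j\ge0,\ j\notin A\}.$$
The last event has probability at most $e^{-g^*(uR)}$. Apply Lemma 5.1 to the law of $(\eta_j)_{j\in A}$ restricted to $\Omega_A$, and optimize in $u$:
$$\mathbf P(\Omega_A,\ \|\eta\|_1\ge R)\le m\,\Pi_m(R)\Big/\binom dm.$$
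Summation over $A$ completes the proof. ∎

**B. Lower estimate.**

For every profile $g$, the bounds of Theorem 5.1, truncated at 1, are attained up to a factor $2d^2$ and an arbitrarily small decrease of $R$. Our example starts from the uniform law on a simplex, the basic $\ell_1$-norm symmetric distribution [11].

**Theorem 5.2.** *Let $g\in\mathcal Y_1$, $\phi(\lambda)=g(\|\lambda\|_\infty)$, $1\le m\le d$ and $0<R'<R$. There is a symmetric vector $\xi\in T(\phi,\mathcal I_0)$ such that*
$$\mathbf P(|(\vec1,\xi)|\ge R')\ge\min(1,\Pi_m(R)).$$
*For $m=d$ this vector belongs to $T(\phi,\mathcal I_1)$.*

**Proof.** Choose $\delta>0$ with $(1-d\delta)/(1+d\delta)\ge R'/R$. Let $A$ be a uniformly chosen $m$-element subset of $[d]$. Given $A$, let $D=D^A$ be uniform on the corresponding simplex, let $i=\min A$, and put
$$Y_j=\frac{D_j}{1+d\delta}\quad(j\in A),\qquad Y_j=-\frac{\delta D_i}{1+d\delta}\quad(j\notin A).$$
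Almost surely all $Y_j\neq0$, $\|Y\|_1<1$ and $(\vec1,Y)\ge R'/R$.

Fix $A$ and $x\ge0$. The inequality $|Y|\ge x$ is equivalent to $D\ge x'$, where $x'=x'_A$ is given by
$$x'_j=(1+d\delta)x_j\quad(j\in A\setminus\{i\}),\qquad x'_i=(1+d\delta)\max\big(x_i,\ \max_{j\notin A}x_j/\delta\big).$$
We have $(1+d\delta)\|x\|_1\le\|x'\|_1+d\delta x'_i$, so $\|x'\|_1\ge\|x\|_1$. The set $\{D\ge x'\}$ is empty or is a homothetic copy of the simplex with ratio $1-\|x'\|_1$. Hence
$$\mathbf P(|Y|\ge x\mid A)\le(1-\|x\|_1)^{m-1}\quad\text{if }\|x\|_1<1, \tag{5.2}$$
and this probability is zero if $\|x\|_1\ge1$.

Put $\theta=\min(1,\Pi_m(R))$. Let $\sigma$ be independent of $Y$, equal to each of $\pm1$ with probability $\theta/2$, and zero otherwise. Set $\xi=\sigma RY$.

Only (2.2) remains to be checked, and only for $\|x\|_1=uR$ with $0<u<1$. For $I=[d]$ the event in (2.2) forces $\sigma\ne0$ and, given $\sigma$, determines $A$. By (5.2),
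$$U_{[d]}(\xi,x)\le\theta\binom dm^{-1}(1-u)^{m-1}\le e^{-g^*(uR)}=e^{-\phi^*(x)}.$$
If $m=d$, the same bound holds for every $I$ and $x=x_I$, because $U_I(\xi,x)\le\theta\,\mathbf P(R|Y|\ge x)$. ∎

## 6. Exact asymptotics of the constant.

In this section $d\ge2$, and $g\in\mathcal Y_1$ is a fixed function such that
$$\liminf_{t\to0}g(t)/t^2>0,\qquad\lim_{t\to\infty}g(t)/t=\infty. \tag{6.1}$$
Then $g^*$ is finite. The function $\rho$ of (4.2) is concave and increasing, tends to infinity, and satisfies $g^*(\rho(v))=v$. In particular $\rho$ is subadditive and $\rho(cv)\le c\rho(v)$ for $c\ge1$.

Denote by
$$b(g)=\inf\{\tau>0:\ \ln\cosh t\le g(\tau t)\ \ \forall t\}\in(0,\infty)$$
the $B(g)$ norm of a random sign, and put
$$R_{d,m}=\inf_{0<u<1}\frac{\rho(H_m(u))}u>0,\qquad r_d(\mathcal I_0)=\max_{1\le m\le d}R_{d,m},\qquad r_d(\mathcal I_1)=R_{d,d}.$$

**Theorem 6.1.** *Assume (6.1), and let $\mathcal I$ be $\mathcal I_0$ or $\mathcal I_1$. Then, as $d\to\infty$,*
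$$\sup_{\|\cdot\|}C\big(g(\|\cdot\|),\mathcal I\big)=(1+o(1))\ b(g)\ r_d(\mathcal I),$$
*where the supremum is taken over all absolute norms on $R^d$. The norm $\|\cdot\|_\infty$ is asymptotically extremal: $C(g(\|\cdot\|_\infty),\mathcal I)\ge b(g)\,r_d(\mathcal I)$ for every $d\ge2$.*

**Lemma 6.1.** *Assume (6.1) and let $a,c>0$. If $Z$ is centered and $\mathbf P(|Z|\ge a+cx)\le e^{-g^*(x)}$ for all $x>0$, then $\|Z\|_{B(g)}\le b(g)a+C_1(g)c$, with $C_1(g)<\infty$.*

**Proof.** Write $Z=Z_1+cW$, where $W=\operatorname{sign}(Z)(|Z|-a)_+/c$. Then $|Z_1|\le a$ and $\mathbf P(|W|\ge x)\le e^{-g^*(x)}$. Also
$$Z=(Z_1-\mathbf EZ_1)+c(W-\mathbf EW).$$

The first term is centered and bounded in absolute value by $a'=a+c\int_0^\infty e^{-g^*(x)}dx$. By convexity its moment generating function is at most $\cosh(a't)$. Its norm is thus at most $b(g)a'$.

Let $W'$ be an independent copy of $W$, and let $\sigma$ be an independent random sign. Then
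$$\mathbf Ee^{t(W-\mathbf EW)}\le\mathbf E\cosh\big(t(W-W')\big)\le\mathbf E\cosh(2tW)=\mathbf Ee^{2t\sigma W}.$$
Since $\sigma W\in T(g,\mathcal I_0)$ in dimension one, Corollary 4.1 bounds $\|W-\mathbf EW\|_{B(g)}$ by a constant depending only on $g$. The triangle inequality finishes the proof. ∎

**Proof of Theorem 6.1.** Write $r=r_d(\mathcal I)$.

**A. Upper estimate.** Let $\xi\in T(g(\|\cdot\|),\mathcal I)$, $\|\lambda\|=1$ and $Z=(\lambda,\xi)$. It suffices to bound $\|Z\|_{B(g)}$ uniformly.

Let $\mathcal M=\{m:d/2\le m\le d\}$ for $\mathcal I_0$, and $\mathcal M=\{d\}$ for $\mathcal I_1$. Since $H_m\le H_{\lceil d/2\rceil}$ for $m\le d/2$, Theorem 5.1 gives
$$\mathbf P(|Z|\ge R)\le2d^2\max_{m\in\mathcal M}\Pi_m(R). \tag{6.2}$$

Put $u_0=d^{-1/2}$. For $u<u_0$ we have $H_m(u_0)\le(\ell(u_0)/u)H_m(u)$, and hence
$$\frac{\rho(H_m(u_0))}{u_0}\le\frac{\ell(u_0)}{u_0}\cdot\frac{\rho(H_m(u))}u.$$
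Here $\ell(u_0)/u_0\to1$. Fix $\varepsilon>0$. For all large $d$ and each $m\in\mathcal M$ we can therefore choose $u\in[u_0,1)$ such that $H=H_m(u)$ satisfies
$$\rho(H)/u\le(1+\varepsilon)r,\qquad H\ge(d/2-1)d^{-1/2}.$$

For $v\ge0$ put $R_v=\rho(H+\ln(2d^2)+v)/u$. By the definition of $\Pi_m$, we have $2d^2\,\Pi_m(R_v)\le e^{-v}$. The properties of $\rho$ give
$$R_v\le(1+\varepsilon)r\Big(1+\frac{\ln(2d^2)}H+\frac{\rho(v)}{\rho(H)}\Big)\le(1+2\varepsilon)r+\varepsilon r\rho(v)$$
for $d\ge d_0(g,\varepsilon)$. The right side does not depend on $m$, and each $\Pi_m$ is non-increasing.

Take $v=g^*(x)$. If $v>0$, then $\rho(v)=x$, and (6.2) yields
$$\mathbf P\big(|Z|\ge(1+2\varepsilon)r+\varepsilon rx\big)\le e^{-g^*(x)}.$$
If $v=0$, this inequality is trivial. By Lemma 6.1,
$$\|Z\|_{B(g)}\le\big[(1+2\varepsilon)b(g)+\varepsilon C_1(g)\big]r.$$

**B. Lower estimate.** For $R=R_{d,m}$ we have $g^*(uR)\le H_m(u)$ for all $u$, so $\Pi_m(R)\ge1$. For each $R'<R$, Theorem 5.2 provides an admissible symmetric vector with $|(\vec1,\xi)|\ge R'$ a.s. Then $\mathbf Ee^{t(\vec1,\xi)}\ge\cosh(R't)$, while $\phi(t\vec1)=g(t)$. Hence $\|\xi\|_{B(\phi)}\ge b(g)R'$.

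Take the best $m$ for $\mathcal I_0$ and $m=d$ for $\mathcal I_1$, and let $R'\to R$. ∎

**Corollary 6.1.** *For $i=0,1$, the supremum of $C(\frac12\|\cdot\|^2,\mathcal I_i)$ over all absolute norms on $R^d$ is $(\kappa_i+o(1))\sqrt d$, where*
$$\kappa_0=\min_{0<u<1}\frac1u\sqrt{2\ln\frac{2-u}{1-u}}=2.3647\ldots,\qquad\kappa_1=\min_{0<u<1}\frac1u\sqrt{2\ln\frac1{1-u}}=2.2160\ldots$$

**Proof.** Here $b(g)=1$ and $\rho(v)=\sqrt{2v}$, so $R_{d,d}=\kappa_1\sqrt{d-1}$. The binomial theorem gives $H_m(u)\le d\ln(1+e^{\ell(u)})$. Hence $r_d(\mathcal I_0)\le\kappa_0\sqrt d$.

For the opposite bound let $u_*$ minimize $f(u)=u^{-2}\ln(1+e^{\ell(u)})$. Put $\alpha=1/(2-u_*)$ and
$$f_\alpha(u)=u^{-2}\big[-\alpha\ln\alpha-(1-\alpha)\ln(1-\alpha)+\alpha\ell(u)\big].$$
By concavity of the logarithm $f_\alpha\le f$, with equality at $u_*$. So $f_\alpha'(u_*)=f'(u_*)=0$. The function $f_\alpha$ is convex, being a series in $u^{-2},u^{-1},1,u,\dots$ with positive coefficients. Therefore $\min f_\alpha=f(u_*)=\kappa_0^2/2$.

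For $m=\lceil\alpha d\rceil$, Stirling's formula gives $H_m(u)\ge(1-o(1))\,d\,u^2f_\alpha(u)$ uniformly in $u$. Thus $R_{d,m}\ge(\kappa_0-o(1))\sqrt d$. ∎

**Example 6.1.** For the Euclidean norm,
$$C(\tfrac12\|\cdot\|_2^2,\mathcal I_1)=\sqrt{\pi d/2}+O(1).$$
To see this, let $\zeta_j$ be the lengths of independent standard Gaussian vectors in the plane. Then $\mathbf P(\zeta\ge x)=e^{-\|x\|_2^2/2}$ and $\mathbf E\zeta_j=\sqrt{\pi/2}$. For an independent random sign $\sigma$, the vector $\sigma\zeta$ is admissible. Its variance in the direction $\vec1/\sqrt d$ is at least $\pi d/2$, which gives the lower bound.

For the upper bound, recall that a 1-Lipschitz function $F$ of a standard Gaussian vector satisfies $\mathbf Ee^{t(F-\mathbf EF)}\le e^{t^2/2}$ [2, Theorem 5.5]. By Lemma 2.2, for admissible $\xi$ and $\lambda\ge0$,
$$\mathbf Ee^{(\lambda,\xi)}\le\mathbf Ee^{(\lambda,\zeta)}\le\exp\big(\sqrt{\pi/2}\,\|\lambda\|_1+\|\lambda\|_2^2/2\big).$$
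Hence $\mathbf P(|(\lambda,\xi)|\ge\sqrt{\pi d/2}+2+x)\le e^{-x^2/2}$ whenever $\|\lambda\|_2=1$, and Lemma 6.1 applies.

## 7. Relation with moments.

The quantity $K_0$ also governs the moment characterization [12, Theorem 7.2]. Let $\|\xi\|_G$ be the infimum of those $\tau>0$ for which
$$\mathbf E\prod_j|\xi_j/\tau|^{r_j}\le2^de^{\phi(\mu)}\prod_j\Big(\frac{r_j}{e\mu_j}\Big)^{r_j}$$
for all $\mu>0$ and all $r_j\in\{0\}\cup[1,\infty)$, with $0^0=1$. This is the Grand Lebesgue functional of [12], except that we admit zero exponents. Without them it would vanish on $(\eta,0,\dots,0)$.

**Theorem 7.1.** *Let $\phi\in\mathcal Y_d$, and let $C_G$ be the supremum of $\|\xi\|_{B(\phi)}$ over the centered vectors with $\|\xi\|_G\le1$. Then*
$$\frac{K_0}{6e}\le C_G\le16K_0.$$

**Proof.** Let $\|\xi\|_G\le1$ and $\mu>0$. Expanding the exponential and using $(n/e)^n\le n!$, we get
$$\mathbf E\exp\big(\tfrac14(\mu,|\xi|)\big)\le2^d(4/3)^de^{\phi(\mu)}.$$
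So the function $L$ of Section 3 satisfies $L\le\phi+d$ on positive vectors. The inequality extends to $\mu\ge0$ through the approximation $(1-\varepsilon)\mu+\varepsilon b$, where $b>0$ and $\phi(b)<\infty$. The rest of part A of the proof of Theorem 3.1 applies unchanged. It gives $\|\xi\|_{B(\phi)}\le8K(\phi,\mathcal I_0)\le16K_0$.

Conversely, let $\xi\in T(\phi,\mathcal I_0)$. By (3.3) and Lemma 2.2,
$$\mathbf E\prod_j|\xi_j|^{r_j}\le2^de^{\phi(\mu)}\prod_j\Gamma(r_j+1)\mu_j^{-r_j}.$$
Since $\Gamma(r+1)\le r^r$ for $r=0$ and for $r\ge1$, we have $\|\xi\|_G\le e$. Therefore $eC_G\ge C(\phi,\mathcal I_0)\ge K_0/6$. ∎

## 8. Concluding remarks.

**A. Sums of independent vectors.** Let $S(n)=n^{-1/2}\sum_{i=1}^n\xi^{(i)}$, where the vectors $\xi^{(i)}\in T(\phi,\mathcal I)$ are independent and $\phi\in\mathcal Y_d$. The supremum of $\mathbf Ee^{(\lambda,S(n))}$ over such vectors is $M(\lambda/\sqrt n)^n$. By Theorem 3.1 it lies between
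$$\cosh^n\widehat\phi\Big(\frac{\lambda}{3\sqrt n}\Big)\qquad\text{and}\qquad\cosh^n\widehat\phi\Big(\frac{8\lambda}{\sqrt n}\Big).$$
This bilateral estimate uses only the tails of the summands, and it does not need the condition $\Lambda_2$ of [12, Section 8].

**B. Open questions.** We do not claim that the numbers $1/3$ and $8$ in (3.1) are optimal. Section 6 gives the leading constant for the worst norm, and for the Euclidean subgaussian case with all marginals constrained. It would be interesting to find it for other individual norms and for the intermediate families of Example 4.2.
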